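\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\xs}{\mathbf{x}_{\mathrm{sol}}}
\newcommand{\Bs}{\mathcal{B}_{\mathrm{sol}}}
\newcommand{\Ss}{\mathbb{S}_{\mathrm{sol}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}

\title{A Short Analysis of Randomized Constraints Consensus for\\
Distributed Robust Mixed-Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

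\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chamanbaz, Notarstefano, Sasso and
Bouffanais on Randomized Constraints Consensus, a distributed algorithm for
mixed-integer convex programs with uncertain constraints. The two consensus
statements follow from one order relation between candidate points, and the two
probabilistic statements from one union bound over the verification tests. The
theorem is formulated on the set of terminating runs, whose probability was left
undetermined. A counting argument shows that this probability is one, so the
algorithm needs no additional stopping rule. We use the sample size derived in
the original proof. An example shows that the truncated constant printed in the
original algorithm is slightly too small.
\end{abstract}

\section{Introduction}

In distributed robust optimization, a network must agree on a decision although
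each uncertain constraint is known to one node only. One approach is to exchange
the few constraints that determine the current optimum. In \cite{NB}, this idea
is developed for deterministic problems under the name of constraints consensus.
In \cite{BNA}, it is combined with cutting planes and applied to robust convex
programs. Both analyses rest on the monotonicity of the local costs and on their
propagation through the graph.

A second line of work treats uncertainty by sampling. In \cite{Oishi,DSP},
successive candidates are tested on fresh samples, whose number grows just fast
enough for the error probabilities to be summable. A general version of this
validation scheme is given in \cite{ATLR}. In \cite{MFGP}, local accuracy and
confidence levels are added up to give a guarantee for a whole network.

Randomized Constraints Consensus joins the two lines. It was introduced for
linear programs in \cite{CNB} and extended to mixed-integer convex programs by
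Chamanbaz, Notarstefano, Sasso and Bouffanais \cite{CNSB}. Their main result,
\cite[Theorem~3.3]{CNSB}, has four statements: the local costs have a common
limit, the stopping test certifies consensus, and, with high confidence, a new
constraint is unlikely either to cut off the output or to raise its cost. In
\cite{CNSB}, the first is referred to the arguments of \cite{BNA}, and the second
is proved with time-dependent paths. The third is proved by conditioning on a bad
output at each node and then combining the nodes, and the fourth by identifying
two violation sets.

The contribution of this paper is a shorter and complete proof of that theorem.
We order the candidate points themselves. One inequality in this order
(Lemma~\ref{lem:order}) gives the common limit, shows that consensus is permanent,
and shows that the output has passed a test at every node. It remains to bound the
probability that some test ever accepts a bad point, which needs no conditioning
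on the output. The lemma and the four paragraphs of Appendix~\ref{app} replace
the whole earlier proof, including the part taken from \cite{BNA}. The two
ingredients are known. Propagation through the graph is used in
\cite{NB,BNA,CNSB}, and the union bound is that of \cite{Oishi,ATLR}, with the
levels split as in \cite{MFGP}.

Two further points are needed to obtain the theorem at full strength. First, its
probability measure is defined on the terminating runs, whereas a union bound
controls only the probability of terminating with a bad output. Termination is
left open in \cite[Section~3.3]{CNSB}, where the algorithm is modified to enforce
it. We prove that the unmodified algorithm terminates almost surely
(Proposition~\ref{prop:stop}), which to our knowledge is new. Second, the sample
size derived in \cite[Appendix~A]{CNSB} contains the constant
$\ln\zeta(1.1)=2.359\ldots$, which is printed as $2.3$ in the algorithm. We use
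the derived value. With $2.3$, our proof gives confidence $1-1.062\,\delta$, and
we show that confidence $1-\delta$ can fail.

Section~\ref{sec:setup} fixes the notation and the assumptions.
Section~\ref{sec:alg} contains the algorithm, the theorem and the termination
argument, and Section~\ref{sec:example} the example on the constant. The theorem
is proved in Appendix~\ref{app}.

\section{Preliminaries \& Problem Set-Up}\label{sec:setup}

We recall the notion of basis and then the problem studied in \cite{CNSB}.

\subsection{Preliminaries}

Let $S=\bZ^{d_Z}\times\bR^{d_R}\subset\bR^d$ and $c\in\bR^d$. A \emph{constraint}
is the intersection of $S$ with a convex set. A finite collection $\cA$ of
constraints and its intersection are denoted by the same symbol, and
$J(\cA)=\inf\{c^T\x:\x\in\cA\}$. A \emph{basis} of $\cA$ is a minimal
subcollection $\cB$ with $J(\cB)=J(\cA)$. We quote one classical result, and use
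it only to bound the number of constraints that a node stores.

\begin{theorem}[Mixed-integer Helly theorem \cite{AW}]\label{thm:helly}
Let $h=(d_R+1)2^{d_Z}$. If finitely many convex subsets of $\bR^d$ have no common
point in $S$, then some $h$ or fewer of them have no common point in $S$.
\end{theorem}

Hence a basis $\cB$ of finite cost has at most $h-1$ members. Indeed, apply the
theorem to its members and the half-space $\{c^T\x<J(\cB)\}$. The resulting
subfamily contains the half-space, since $\cB$ is feasible. Its other members
already have cost $J(\cB)$, so by minimality they are all of $\cB$.

\subsection{Problem Set-Up}

Nodes $1,\dots,n$ share the vector $c$ and address the problem
\begin{equation}\label{eq:problem}
\min\ c^T\x\quad\text{subject to}\quad
\x\in\cF(q):=\bigcap_{i=1}^n\cF^i(q)\quad\text{for all }q\in\bQ .
\end{equation}
The set $\cF^i(q)=\{\x\in S:f^i(\x,q)\le0\}$, with $f^i(\cdot,q)$ convex, is known
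to node $i$ only. The uncertainty set $\bQ$ carries a probability measure $\bP$,
and the violation probabilities of a point are
\[
V_i(\x)=\bP\{q:\x\notin\cF^i(q)\},\qquad
V(\x)=\bP\{q:\x\notin\cF(q)\}\le\sum_{i=1}^nV_i(\x).
\]
A \emph{subproblem} is the minimization of $c^T\x$ under finitely many
constraints $\cF^i(q)$.

\begin{assumption}[Uniqueness]\label{as:unique}
Each subproblem that the algorithm solves or retains as a basis has exactly one
minimizer.
\end{assumption}

The non-degeneracy assumption of \cite{CNSB} is worded for subproblems with at
least $h-1$ constraints. A constraint can be listed repeatedly, and the proof in
\cite{CNSB} applies uniqueness to all subproblems. That assumption also restricts
the number of constraints active at a minimizer, which we do not need.

In round $t$, node $i$ transmits to node $j$ if $(i,j)$ belongs to a given edge
set $\cE(t)$.

\begin{assumption}[Uniform joint strong connectivity]\label{as:graph}
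For some integer $L\ge1$ and all $t$, the edges in
$\cE(t)\cup\dots\cup\cE(t+L-1)$ form a strongly connected digraph on
$\{1,\dots,n\}$.
\end{assumption}

\section{Randomized Constraints Consensus}\label{sec:alg}

We now describe the algorithm of \cite{CNSB}, state its guarantees and show that
it stops.

\subsection{Algorithm description}

Node $i$ has levels $\varepsilon_i,\delta_i\in(0,1)$. With
$\zeta(1.1)=\sum_{k\ge1}k^{-1.1}$, its $k$-th test uses
\begin{equation}\label{eq:M}
M^i_k=\left\lceil
\frac{\ln\zeta(1.1)+1.1\ln k+\ln(1/\delta_i)}{\ln\bigl(1/(1-\varepsilon_i)\bigr)}
\right\rceil
\end{equation}
samples. The node keeps a candidate $\x^i(t)$ and a basis $\cB^i(t)$. At $t=1$
these are the minimizer and a basis of $\cF^i(q_0^i)$, for a given
$q^i_0\in\bQ$. Round $t=1,2,\dots$ has three steps.
\begin{description}
\item[Verification.] If $t=1$ or $\x^i(t)\ne\x^i(t-1)$, perform a test. If it is
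the node's $k$-th test, draw $M^i_k$ fresh independent samples from $\bP$. The test
is \emph{passed} if $\x^i(t)\in\cF^i(q)$ for every sample $q$. Otherwise the first
violated constraint $\cF^i(q)$ is the \emph{certificate} of the round.
\item[Optimization.] Form the subproblem consisting of $\cB^i(t)$, the bases
$\cB^j(t)$ with $(j,i)\in\cE(t)$, and the certificate if there is one. Let
$\x^i(t+1)$ be its minimizer and $\cB^i(t+1)$ one of its bases.
\item[Stopping.] If the candidate has not changed for $2nL+1$ rounds, return it.
\end{description}
Since $\x^i(t)$ satisfies $\cB^i(t)$ and $c^T\x^i(t)=J(\cB^i(t))$, it is the
unique minimizer of $\cB^i(t)$. In the analysis we let nodes keep running after
they return. This is harmless: the proof of Statement~2 below shows that, by the
time of the first return, no candidate can move again, whichever messages are
delivered.

\subsection{Convergence and Probabilistic Guarantees}

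Let $(q_{t,i,\ell})$, for $t,\ell\ge1$ and $1\le i\le n$, be independent samples
from $\bP$, with joint law $\bP_\infty$. A test by node $i$ in round $t$ reads an
initial segment of $q_{t,i,1},q_{t,i,2},\dots$. As usual, constraint functions,
optimal costs and the choice of bases are taken to be measurable. Let $\Ss$ be the
event that every node returns.

\begin{theorem}[{cf.\ \cite[Theorem~3.3]{CNSB}}]\label{thm:main}
Under Assumptions~\ref{as:unique} and~\ref{as:graph}, with
$\varepsilon=\sum_i\varepsilon_i$ and $\delta=\sum_i\delta_i$, the algorithm has
the following properties.
\begin{enumerate}
\item In every run, the costs $J(\cB^i(t))$ are non-decreasing in $t$ and have the
same limit for all $i$. The limit is finite if \eqref{eq:problem} is feasible.
\item In every run, if the candidate of some node has not changed for $2nL+1$
rounds, then all nodes hold this point, keep it forever and return it. We call it
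$\xs$.
\item The output satisfies
$\bP_\infty\bigl(\Ss\cap\{V(\xs)\le\varepsilon\}\bigr)\ge1-\delta$.
\item The final basis $\Bs$ of any node satisfies
\[
\bP_\infty\Bigl(\Ss\cap\bigl\{\bP\{q:J(\Bs\cap\cF(q))>J(\Bs)\}\le\varepsilon\bigr\}\Bigr)
\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

The four statements are proved in Appendix~\ref{app}. We will see that
$\bP_\infty(\Ss)=1$, so it makes no difference whether $\bP_\infty$ is restricted
to $\Ss$ or conditioned on it. If Statements~3 and~4 are read only as saying that
a bad point is returned with probability at most $\delta$, then
Theorem~\ref{thm:helly} and Section~\ref{sec:stop} can be skipped.

The network enters the proof through a single lemma. Write
\[
\x\preceq\y\quad\text{if}\quad \x=\y\ \text{ or }\ c^T\x<c^T\y .
\]
This is a partial order; in particular, $\x\preceq\y\preceq\x$ forces $\y=\x$.

\begin{lemma}\label{lem:order}
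Let $D=(n-1)L$. For all $i,j,t$,
\[
\x^i(t)\preceq\x^i(t+1)\qquad\text{and}\qquad\x^i(t)\preceq\x^j(t+D).
\]
\end{lemma}

\begin{proof}
If $j=i$ or $(i,j)\in\cE(t)$, then $\x^j(t+1)$ satisfies $\cB^i(t)$, whose only
minimizer is $\x^i(t)$. Hence $\x^i(t)\preceq\x^j(t+1)$. Now fix $i$ and $t$. As
$\tau\ge t$ increases, the set $\{j:\x^i(t)\preceq\x^j(\tau)\}$ contains $i$, loses
no node, and absorbs the head of every edge that leaves it. By
Assumption~\ref{as:graph}, it gains a node every $L$ rounds until it contains all
$n$.
\end{proof}

\subsection{Finite-Time Convergence of the Unmodified Algorithm}\label{sec:stop}

A run that never stops must raise its cost at a steady pace while storing only a
bounded number of constraints. We show that it would then have to find a long
increasing sequence in independent data, which is too unlikely. The first step
below is in the spirit of the sunflower lemma \cite{ER}. The second adapts the
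familiar first-moment bound for increasing subsequences \cite{Ham}.

\begin{proposition}\label{prop:stop}
Under Assumptions~\ref{as:unique} and~\ref{as:graph}, node $1$ returns with
probability one.
\end{proposition}

\begin{proof}
We distinguish constraints by the labels $(t,i,\ell)$ of their samples, giving the
initial ones $t=0$. At any time, the $n$ bases together store at most $H:=nh$
constraints. A constraint that has left all bases never comes back. The
\emph{core} of a time interval $[a,b]$ is the set of constraints stored throughout
it. Thus a subinterval has a larger or equal core, and every constraint stored at
time $b$ is in the core of $[a,b]$ or was drawn in one of its rounds
$a,\dots,b-1$.

Take a large integer $m\ge2nL+1$. Put $s_p=m^{(h+1)^p}$ for $0\le p\le H+1$, and
$T=s_{H+1}$. As $T$ is a fixed power of $m$, each test up to round $T$ reads at
most $M:=\max_iM^i_T=O(\log m)$ samples.

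\emph{Step 1: a common core.} Cut $[1,1+T]$ into pieces of length $s_H$. If some
piece has a strictly larger core than the interval just cut, pass to that piece,
cut it into pieces of length $s_{H-1}$, and so on. There are $H+1$ cuts available,
and the core can grow at most $H$ times. So in every run there are $p\le H$ and an
interval $[a,a+s_{p+1}]\subset[1,1+T]$ whose $r:=s_p^h$ pieces of length $s:=s_p$
all have the same core $C$ as the interval itself. The constraints in $C$ were
drawn before round $a$. The triple $(p,a,C)$ has at most $(H+1)\,T\,(nMT+n+1)^H$
possible values, which is $m^{O(1)}$.

\emph{Step 2: counting orderings.} Fix any one of these possible values, without
conditioning on the run. For $u=1,\dots,r$, consider $C$ together with the $nMs$
constraints $(t,i,\ell)$ such that $t$ is a round of the $u$-th piece and
$\ell\le M$. Let $\Lambda_u$ be the set of costs $J(\cA)$ of collections $\cA$ of
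at most $h-1$ of these constraints. Then
\[
|\Lambda_u|\le K:=(H+nMs+1)^{h-1}.
\]
Let $E(p,a,C)$ be the event that there are $\lambda_1<\dots<\lambda_r$ with
$\lambda_u\in\Lambda_u$. Given the samples of the rounds before $a$, the sets
$\Lambda_1,\dots,\Lambda_r$ are independent and identically distributed, so their
$r!$ orderings have the same joint law. There are at most $K^r$ ways to select one
element from each set, and each selection is strictly increasing in at most one
ordering. Averaging over the orderings gives
\[
\bP_\infty\bigl(E(p,a,C)\bigr)\le\frac{K^r}{r!}\le\Bigl(\frac{eK}{r}\Bigr)^r\le2^{-m}
\]
for large $m$, because $r\ge m$ and $K/r\le(H+nM+1)^{h-1}/m\to0$.

Suppose that node $1$ never returns. By Lemma~\ref{lem:order}, its cost then
increases strictly over every interval of length at least $2nL+1$. For the triple
of Step~1, its cost at the end of the $u$-th piece lies in $\Lambda_u$, so
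$E(p,a,C)$ occurs. The probability that node $1$ never returns is therefore at
most $m^{O(1)}2^{-m}$. Let $m\to\infty$.
\end{proof}

\begin{remark}[Extensions]
The proofs use the set $S$ only through the finiteness of its Helly number $h$,
and they allow a failed test to supply several violated constraints. They
therefore cover both variants discussed in \cite[Remarks~3.2 and~3.4]{CNSB}.
\end{remark}

\section{An Example on the Sample Size}\label{sec:example}

This section is not needed for Theorem~\ref{thm:main}. Suppose that
$\ln\zeta(1.1)$ is replaced by $2.3$ in \eqref{eq:M}. The only change in the proof
is that the bound \eqref{eq:union} below becomes
$e^{-2.3}\zeta(1.1)\,\delta$, where $1.05<e^{-2.3}\zeta(1.1)<1.062$. We show that
some loss is unavoidable.

Take $n=1$, $\varepsilon=\delta=0.01$, $S=\bZ^d$ and $c=(1,2,\dots,d)^T$. Let
$q\in\{0,1\}^d$ have last coordinate $0$, and let its other coordinates be
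independent and equal to $1$ with probability $\theta\in(\varepsilon,1)$. Start
from the sample $q=0$ and put
\[
f(\x,q)=\max\bigl\{-x_1,\dots,-x_d,\ |x_1+\dots+x_d-1|,\ q^T\x\bigr\}-\tfrac12 .
\]
Then $\cF(q)$ consists of the unit vectors $\mathbf e_j$ with $q_j=0$. Every
nonempty collection of constraints has a unique minimizer, and no constraint is
active at any point of $S$. Moreover, $V(\mathbf e_j)=\theta>\varepsilon$ for
$j<d$.

A candidate other than $\mathbf e_d$ passes the $k$-th test with probability
$(1-\theta)^{M_k}$, and is then returned. Fix $N$. The point $\mathbf e_d$ can be
among the first $N$ tested points only if the $\mu=M_1+\dots+M_N$ samples allotted
to these tests exclude all other unit vectors. This has probability
$(1-(1-\theta)^\mu)^{d-1}$. Hence
\[
\bP_\infty\{V(\xs)>\varepsilon\}\ge
1-\exp\Bigl(-\sum_{k=1}^N(1-\theta)^{M_k}\Bigr)-\bigl(1-(1-\theta)^\mu\bigr)^{d-1}.
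\]
Since $\sum_{k\ge1}(1-\varepsilon)^{M_k}\ge(1-\varepsilon)e^{-2.3}\zeta(1.1)\,\delta>0.0103$,
we can choose $N$ large and $\theta$ close to $\varepsilon$ so that the finite sum
exceeds $0.0103$. As $1-e^{-0.0103}>0.0102$, the right-hand side exceeds $\delta$
for large $d$.

\section{Conclusions}

The guarantees of Randomized Constraints Consensus follow from an order on the
candidate points and a union bound over the tests. Bounded memory and logarithmic
sample sizes also force the algorithm to stop almost surely. The time bound
implicit in our argument is far larger than the running times reported in
\cite{CNSB}, and we leave a realistic bound open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

\noindent\textit{Proof of Statement 1.}
By Lemma~\ref{lem:order}, $J(\cB^i(t))\le J(\cB^i(t+1))$ and
$J(\cB^i(t))\le J(\cB^j(t+D))$ for all $i,j$. So the limits exist and each is at
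most every other. A feasible point of \eqref{eq:problem} satisfies every basis, so
its cost bounds them from above.

\medskip\noindent\textit{Proof of Statement 2.}
Let node $i$ hold $\xs$ at times $t,\dots,t+2nL$, and put $\tau=t+D+1$. Since
$\tau+D\le t+2nL$, Lemma~\ref{lem:order} gives, for every $j$,
\[
\xs=\x^i(t)\preceq\x^j(\tau-1)\preceq\x^j(\tau)\preceq\x^i(\tau+D)=\xs .
\]
So all nodes hold $\xs$ at times $\tau-1$ and $\tau$, and none performs a test in
round $\tau$. Whichever messages are delivered, each subproblem of that round
consists of bases with minimizer $\xs$, and thus has minimizer $\xs$. By
induction, all nodes keep $\xs$ forever, and so they all return it.

\medskip\noindent\textit{Proof of Statement 3.}
Call a test by node $i$ \emph{misleading} if it is passed by a point $\x$ with
$V_i(\x)>\varepsilon_i$. The samples of earlier rounds determine whether node $i$
performs its $k$-th test in a given round, and on which point. So this test takes
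place and is misleading with probability at most $(1-\varepsilon_i)^{M^i_k}$. By
\eqref{eq:M},
\begin{equation}\label{eq:union}
\bP_\infty\{\text{some test is misleading}\}
\le\sum_{i=1}^n\sum_{k\ge1}\frac{\delta_i}{\zeta(1.1)\,k^{1.1}}=\delta .
\end{equation}
On $\Ss$, each node $i$ tests $\xs$ in the first round $t$ in which it holds that
point. Since $\xs=\x^i(t)\preceq\x^i(t+1)\preceq\xs$, the point is not cut off by a
certificate, so the test is passed. If no test is misleading, it follows that
$V(\xs)\le\sum_iV_i(\xs)\le\varepsilon$. Finally, $\bP_\infty(\Ss)=1$ by
Proposition~\ref{prop:stop} and Statement~2.

\medskip\noindent\textit{Proof of Statement 4.}
If $\xs\in\cF(q)$, then $J(\Bs\cap\cF(q))\le c^T\xs=J(\Bs)$. The inner probability
in Statement~4 is therefore at most $V(\xs)$, and Statement~3 applies.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{ATLR}
T.~Alamo, R.~Tempo, A.~Luque, and D.~R. Ramirez.
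Randomized methods for design of uncertain systems: Sample complexity and
sequential algorithms. \emph{Automatica}, 52:160--172, 2015. arXiv:1304.0678.

\bibitem{AW}
G.~Averkov and R.~Weismantel.
Transversal numbers over subsets of linear spaces.
\emph{Advances in Geometry}, 12:19--28, 2012.

\bibitem{BNA}
M.~B\"urger, G.~Notarstefano, and F.~Allg\"ower.
A polyhedral approximation framework for convex and robust distributed
optimization. \emph{IEEE Transactions on Automatic Control}, 59:384--395, 2014.

\bibitem{CNB}
M.~Chamanbaz, G.~Notarstefano, and R.~Bouffanais.
Randomized constraints consensus for distributed robust linear programming.
\emph{IFAC-PapersOnLine}, 50(1), 2017. arXiv:1706.00488.

\bibitem{CNSB}
M.~Chamanbaz, G.~Notarstefano, F.~Sasso, and R.~Bouffanais.
Randomized constraints consensus for distributed robust mixed-integer
programming. \emph{IEEE Transactions on Control of Network Systems},
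8(1):295--306, 2021. All references here are to the 2019 preprint,
arXiv:1907.04691.

\bibitem{DSP}
F.~Dabbene, P.~Shcherbakov, and B.~Polyak.
A randomized cutting plane method with probabilistic geometric convergence.
\emph{SIAM Journal on Optimization}, 20:3185--3207, 2010.

\bibitem{ER}
P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{Journal of the London Mathematical Society}, 35:85--90, 1960.

\bibitem{Ham}
J.~M. Hammersley.
A few seedlings of research. In \emph{Proceedings of the Sixth Berkeley Symposium
on Mathematical Statistics and Probability}, volume~1, pages 345--394, 1972.

\bibitem{MFGP}
K.~Margellos, A.~Falsone, S.~Garatti, and M.~Prandini.
Distributed constrained optimization and consensus in uncertain networks via
proximal minimization. \emph{IEEE Transactions on Automatic Control},
63(5):1372--1387, 2018.

\bibitem{NB}
G.~Notarstefano and F.~Bullo.
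Distributed abstract optimization via constraints consensus: Theory and
applications. \emph{IEEE Transactions on Automatic Control}, 56(10):2247--2261,
2011.

\bibitem{Oishi}
Y.~Oishi.
Polynomial-time algorithms for probabilistic solutions of parameter-dependent
linear matrix inequalities. \emph{Automatica}, 43(3):538--545, 2007.

\end{thebibliography}

\end{document}
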